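# The dimension of sets of maximal discrimination under generic Matérn effects

Claude

*Autonomous unpublished manuscript*

A region of maximal discrimination is a part of an organ over which an integrated marker has the largest area under the ROC curve. We study such regions on a compact manifold of dimension $d$ when their shape is left free. The disease is assumed to shift the marker additively. Variation between participants may be non-Gaussian, but it must include a random intercept with a regular density, and the rest must have covariance dominated by a Matérn kernel of smoothness $\nu$. The shift is any continuous function plus an arbitrarily small Matérn field of smoothness $\beta$, and the results hold for almost every such shift.

Maximizing sequences of regions collapse onto finitely many points if $\beta<2\nu$. Otherwise, they concentrate on a set of dimension at most $\beta-2\nu$. The dimension is exactly $\beta-2\nu$ for Gaussian Matérn variation and $2\nu\le\beta\le\min(2,2\nu+d)$, provided that the whole manifold is searched and the shift is positive somewhere and has a smooth deterministic part. If $\beta<2\nu+d$, no optimal region exists, yet a lower bound on volume produces a unique one, which the Mann-Whitney maximizer estimates consistently.

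**KEYWORDS**

area under the curve, discrimination surface, Hausdorff dimension, Mann-Whitney statistic, Matérn field, obstacle problem

## 1 | INTRODUCTION

Imaging studies often seek the place where the brains of patients and controls differ most. Martos and de Carvalho [1] formalize this question for brain contours. They integrate an asymmetry score over an interval, compute the area under the ROC curve (AUC) of the result, and maximize over the two end points. They close by proposing the same program on the brain surface, with intervals replaced by an infinite-dimensional class of closed curves, and they leave its theory open. Before such a region can be estimated, one needs to know whether it exists and what it looks like.

This article addresses both questions for an additive model with a random intercept and a generic disease effect. The answer depends on the smoothness $\beta$ of the effect and the smoothness $\nu$ of the variation between participants. When $\beta<2\nu$, which includes the natural case $\beta=\nu$, the best way to discriminate is to average the marker over *finitely many points*, however widespread the effect may be. For larger $\beta$, the optimal set has dimension at most $\beta-2\nu$. The bound is attained in the Gaussian Matérn model up to $\beta=\min(2,2\nu+d)$. The upper bounds follow from a general result on randomly perturbed optimization over probability measures, which requires no concavity.

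Several lines of work are related. With weights of either sign, maximizing a binormal AUC is a linear problem [2, 3]. Models with finitely many points of impact [4, 5] take sparsity as a hypothesis, whereas here it is a consequence of the weights being nonnegative. Nonnegative measures of minimal energy govern high minima of Gaussian processes, and they are known to have finite support for a class of analytic processes on an interval [6]. Lower bounds on the dimension of minimizers of interaction energies appear in Balagué et al [7].

The closest results concern convex envelopes on the line. The concave majorant of Brownian motion has locally finitely many vertices away from the origin [8]. For the Burgers equation, the convex envelope of a parabola plus an integrated fractional Brownian motion of index $H$ has a contact set of dimension $H$. This was conjectured by She et al [9] and proved by Sinai [10] for $H=1/2$; Handa [11] gave the general lower bound and Molchan [12] the upper bound. It is the analogue of our case $d=1$, $\nu=1/2$, $\beta=1+H$. Those upper bounds rely on one-dimensional persistence probabilities. Ours holds for all $d$, $\nu$, and $\beta$. It develops a different idea, namely that Stein's identity counts the dimension of the face onto which a Gaussian vector is projected [13, 14]; see Tsirelson [15] for Gaussian projections in infinite dimension.

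Section 2 fixes the setting, and Section 3 states the main results. Section 4 treats estimation, and Section 5 discusses what remains open. All proofs are in Appendices A.1 to A.5.

## 2 | DESCRIPTION OF THE SETTING

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$, and write $|A|$ for volume. The search takes place in the closure $T$ of a nonempty connected open set $\Omega\subset\mathcal M$. This covers a contour, a brain surface, a part of either, and a solid volume placed inside a flat torus. Diseased and nondiseased participants carry independent continuous random fields $Z_D$ and $Z_{\bar D}$ on $\mathcal M$, such as pointwise asymmetry scores.

Let $L=I-\Delta$, where $\Delta$ is the Laplace-Beltrami operator. It has eigenvalues $1=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $e_k$. The function $e_1$ is constant, and the span of the $e_k$ is dense in $C(\mathcal M)$. For a finite signed measure $v$, write $\langle\varphi,v\rangle=\int\varphi\,dv$ and $v_k=\langle e_k,v\rangle$. For $\alpha>0$ and independent standard normal variables $g_k$, set

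$$
\zeta_\alpha=\sum_k\lambda_k^{-(\alpha+d/2)/2}g_ke_k,\qquad \|v\|_\alpha^2=\sum_k\lambda_k^{-\alpha-d/2}v_k^2. \tag{1}
$$

Thus $\zeta_\alpha$ is the Matérn field of smoothness $\alpha$ [16]. Its covariance $K_\alpha$ is the kernel of $L^{-\alpha-d/2}$, and $\|v\|_\alpha^2$ is the variance of $\langle\zeta_\alpha,v\rangle$. The same $g_k$ are used for every $\alpha$.

## 3 | SETS OF MAXIMAL DISCRIMINATION

### 3.1 | Regions, curves, and weights

For a probability measure $w$ on $T$, define

$$
\Lambda(w)=P\{\langle Z_D,w\rangle>\langle Z_{\bar D},w\rangle\}. \tag{2}
$$

A *region* is a Borel set $A\subset T$ with $|A|>0$. If $w_A$ is the uniform distribution on $A$, then $\Lambda(w_A)$ is the AUC of the marker integrated over $A$. If $w_\gamma$ is the image of Lebesgue measure under a smooth closed curve $\gamma:[0,1]\to\Omega$, then $\Lambda(w_\gamma)$ is the discrimination functional proposed in [1].

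Let $\mathcal W_0$ be the set of all probability measures on $T$. For $0<m<|T|$, let $\mathcal W_m$ consist of those with density at most $1/m$. These sets are convex and compact in the weak topology, which we use throughout.

Regions are dense in $\mathcal W_0$, and so are curves. Indeed, a finitely supported measure on $\Omega$ is approximated by a union of small balls, or by a curve that lingers at each support point. Regions of volume at least $m$ are dense in $\mathcal W_m$: cut $T$ into small pieces $B$ and keep a subset of volume $m\,w(B)$ in each.

Consequently, if $\Lambda$ is continuous and has a unique maximizer $w^*$ on $\mathcal W_0$, every maximizing sequence of regions or curves converges to $w^*$. We call its support $S$ the *set of maximal discrimination*.

**Example 1.** (Binormal Matérn model)
Let $Z_D=\mu+\sigma_D\zeta_\nu'$ and $Z_{\bar D}=\sigma_{\bar D}\zeta_\nu''$, where $\mu$ is continuous, $\sigma_D,\sigma_{\bar D}>0$, and $\zeta_\nu',\zeta_\nu''$ are independent copies of $\zeta_\nu$. Then

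$$
\Lambda(w)=\Phi\left(\frac{\langle\mu,w\rangle}{(\sigma_D^2+\sigma_{\bar D}^2)^{1/2}\,\|w\|_\nu}\right), \tag{3}
$$

with $\Phi$ the standard normal distribution function. If $\mu=K_\nu w_0$ with $w_0\in\mathcal W_0$, the Cauchy-Schwarz inequality gives $w^*=w_0$. Every nonempty closed subset of $T$ is therefore the set of maximal discrimination for some effect, and a structural result can only concern typical effects.

### 3.2 | Randomly perturbed criteria

The first result applies to any criterion whose curvature is bounded below in a Matérn norm.

**Theorem 1.** *Let $\nu,\beta,\sigma,\kappa>0$ and $0\le m<|T|$. Let $J$ be a continuous function on $\mathcal W_m$ such that $J+\kappa\|\cdot\|_\nu^2/2$ is convex. Almost surely, $H(w)=J(w)+\sigma\langle\zeta_\beta,w\rangle$ has a unique maximizer $w^*$ on $\mathcal W_m$. With $S$ its support, the following hold almost surely.*

1. *If $m=0$ and $\beta<2\nu$, then $S$ is finite.*
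2. *If $m=0$, the upper box dimension of $S$ is at most $\max(\beta-2\nu,0)$.*
3. *If $m>0$ and $\beta<2\nu+d$, then $w^*=w_{A^*}$ for a region with $|A^*|=m$.*
4. *If $2\nu>\beta+3d$, there is a random $c>0$ such that $H(w^*)-H(w)\ge c\|w-w^*\|_\nu^2$ on $\mathcal W_m$.*

*In case 1, moreover,*

$$
E(\#S)\le1+\kappa\sigma^{-1}E\|\zeta_{2\nu-\beta}\|_\infty<\infty. \tag{4}
$$

The mechanism is as follows. Each additional support point gives a direction in which mass can be moved at a quadratic cost, and this adds curvature to the optimal value as a function of the perturbation. Gaussian integration by parts bounds the expected total curvature by the expected supremum of a dual field. That field has smoothness $2\nu-\beta$, which explains the threshold.

### 3.3 | The size of the set of maximal discrimination

For the AUC, we impose the following conditions.

(A1) $Z_D=\mu+\xi_D+N_D$ and $Z_{\bar D}=\xi_{\bar D}+N_{\bar D}$. The continuous random fields $\xi_D,\xi_{\bar D}$ and the scalar intercepts $N_D,N_{\bar D}$ are mutually independent, and their laws do not depend on $\mu$. Both intercepts have bounded densities. The density $f$ of $N_{\bar D}-N_D$ is positive on $\mathbb R$ and has a bounded continuous derivative.

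(A2) For some $\nu>0$ and $C<\infty$, the field $\xi=\xi_{\bar D}-\xi_D$ satisfies $E\langle\xi,v\rangle^2\le C\|v\|_\nu^2$ for all finite signed measures $v$.

(A3) The effect is a realization of $\mu=\mu_0+\sigma\zeta_\beta$, where $\mu_0\in C(\mathcal M)$ and $\sigma,\beta>0$.

The effect is held fixed in (2), and "almost every effect" refers to the law in A3. Since $\mu_0$ is arbitrary, the exceptional effects form a null set under every translate of that law. This is the idea behind prevalence [17].

Normal and lognormal intercepts satisfy A1. Condition A2 concerns second moments only. Both hold in Example 1, where the term $k=1$ in (1) supplies the intercepts. By the Cauchy-Schwarz inequality, A2 also holds whenever

$$
E\|L^{(\nu+d/2)/2}\xi\|_{L^2}^2<\infty. \tag{5}
$$

**Theorem 2.** *Assume A1 to A3, and fix $0\le m<|T|$. For almost every effect, $\Lambda$ has a unique maximizer $w^*$ on $\mathcal W_m$, and statements 1 to 4 of Theorem 1 hold with $\Lambda$ in place of $H$. In particular, for almost every effect:*

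1. *If $m=0$ and $\beta<2\nu$, every maximizing sequence of regions or curves converges to the same finitely supported measure.*
2. *If $m=0$ and $\beta<2\nu+1$, no nonconstant curve is optimal.*
3. *If $m=0$ and $\beta<2\nu+d$, no region is optimal, and the volumes of any maximizing sequence of regions tend to zero.*
4. *If $m>0$ and $\beta<2\nu+d$, exactly one region, up to null sets, is optimal among those of volume at least $m$. Its volume equals $m$.*

The next result gives matching lower bounds.

**Theorem 3.** *Consider Example 1 under A3, with $\mu_0\in C^\infty(\mathcal M)$.*

1. *Let $m=0$. For almost every effect with $\max_T\mu>0$, and every open $O\subset\Omega$ that meets $S$, the Hausdorff dimension of $S\cap O$ is at least $\min(\beta,2,2\nu+d)-2\nu$. Hence, if $2\nu\le\beta\le\min(2,2\nu+d)$, its Hausdorff and box dimensions both equal $\beta-2\nu$.*
2. *Let $\Omega=\mathcal M$, $\beta>2\nu+d$, and $0\le m<|\mathcal M|$. With positive probability, $w^*$ has a continuous, strictly positive, nonconstant density.*

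Thus the threshold $2\nu+d$ cannot be raised, either for $S$ to have volume zero or for a volume bound to produce an optimal region. The threshold $2\nu$ for finiteness cannot be raised when $\nu<1$. As an illustration, take a whole brain surface with $\nu=1/2$ under the conditions of Theorem 3(1). Then $S$ is finite for $\beta=1/2$ and has dimension $1/2$ for $\beta=3/2$.

## 4 | ESTIMATING SETS OF MAXIMAL DISCRIMINATION

We add a sampling condition.

(A4) We observe independent random samples $Z_{D,1},\dots,Z_{D,n_D}$ and $Z_{\bar D,1},\dots,Z_{\bar D,n_{\bar D}}$, where $n=n_D+n_{\bar D}\to\infty$ and $n_D/n$ has a limit in $(0,1)$.

The Mann-Whitney estimator of [1] extends to

$$
\hat\Lambda(w)=\frac1{n_Dn_{\bar D}}\sum_{i,j}I\{\langle Z_{D,i},w\rangle>\langle Z_{\bar D,j},w\rangle\}.
$$

This function is lower semicontinuous and takes finitely many values, so its maximum over $\mathcal W_m$ is attained in every dense subset. Let $\hat w$ be any maximizer. It may be taken to be a region of volume at least $m$ or, when $m=0$, a closed curve.

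**Theorem 4.** *Assume A1 to A4, and fix $0\le m<|T|$. For almost every effect, the following hold almost surely.*

1. *$\hat w\to w^*$. If $m>0$, $\beta<2\nu+d$, and $\hat w=w_{\hat A}$, then $|\hat A\,\triangle\,A^*|\to0$.*
2. *If (5) holds with $2\nu>\beta+3d$, then*
$$
\Lambda(w^*)-\Lambda(\hat w)+\|\hat w-w^*\|_\nu^2=O(n^{-1+d/\nu}\log n).
$$

If (5) holds for every $\nu$, the loss in AUC is therefore $O(n^{-1+\epsilon})$, and $\langle\varphi,\hat w-w^*\rangle=O(n^{-1/2+\epsilon})$, for every smooth $\varphi$ and every $\epsilon>0$. Uniqueness of the maximizer and quadratic growth around it are usually assumed in results of this kind. Here they come from Theorem 2.

## 5 | DISCUSSION

Under A1 to A3 with $\beta<2\nu+d$, maximizing the AUC over free-form regions almost never measures the extent of a disease effect. Without a constraint, the optimum has volume zero. With a lower bound on volume, it has exactly the volume that the analyst prescribed. The optimum is still informative about location: in Example 1 with $\max_T\mu>0$, Equation (13) below shows that $\mu>0$ throughout $S$. These conclusions do not apply to the single intervals of [1], whose shape is fixed in advance.

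Some questions remain. For $\beta>2$ and $\beta\ge2\nu$, our bounds on the dimension do not meet in general. We have not decided whether $S$ is finite at $\beta=2\nu$, or whether it has volume zero at $\beta=2\nu+d$. The lower bounds are proved only for the binormal Matérn model, and the rate in Theorem 4 is not claimed to be optimal.

## APPENDIX A

Below, $c$ and $C$ are positive constants that may change from line to line. Let $G_\tau(x,y)=\sum_ke^{-\tau\lambda_k}e_k(x)e_k(y)$ be the kernel of $e^{-\tau L}$, and put $G_\tau[v]=\iint G_\tau\,dv\,dv$. The kernel is positive and integrates to $e^{-\tau}$ in each variable. For $0<\tau\le1$, the standard heat kernel bounds [18] give

$$
G_\tau(x,y)\le C\tau^{-d/2}e^{-\operatorname{dist}(x,y)^2/(C\tau)},\qquad G_\tau(x,y)\ge c\tau^{-d/2}\ \text{ if }\operatorname{dist}(x,y)^2\le\tau. \tag{6}
$$

Also,

$$
K_\alpha=\frac1{\Gamma(\alpha+d/2)}\int_0^\infty\tau^{\alpha+d/2-1}G_\tau\,d\tau. \tag{7}
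$$

Hence $K_\alpha$ is continuous, and weak convergence of probability measures implies convergence in $\|\cdot\|_\alpha$. Taking $x=y$ and $\tau=1/\lambda_k$ in (6), and then integrating over $x$, yields

$$
\|e_k\|_\infty\le C\lambda_k^{d/4},\qquad k\le C\lambda_k^{d/2}. \tag{8}
$$

### A.1 | Auxiliary results

**Lemma 1.** *For $\alpha>0$, the field $\zeta_\alpha$ has a continuous version with $E\|\zeta_\alpha\|_\infty<\infty$. Each partial sum in (1) has expected supremum norm at most $E\|\zeta_\alpha\|_\infty$.*

*Proof.* Let $\eta_\tau=\sum_ke^{-\tau\lambda_k}g_ke_k$, which converges uniformly by (8). Since $\eta_\tau=e^{-\tau L/2}\eta_{\tau/2}$, Jensen's inequality and (6) give $\|\eta_\tau\|_\infty^p\le C\tau^{-d/2}\int|\eta_{\tau/2}|^p$ for $\tau\le1$ and $p\ge1$. The variance of $\eta_{\tau/2}(x)$ is $G_\tau(x,x)$, so

$$
E\|\eta_\tau\|_\infty\le C_p\,\tau^{-d/4-d/(2p)},\qquad\tau\le1.
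$$

For $\tau\ge1$, we have $\|\eta_\tau\|_\infty\le e^{1-\tau}\|\eta_1\|_\infty$. Take $p>d/\alpha$ and $b=\alpha/2+d/4$. Then $\Gamma(b)^{-1}\int_0^\infty\tau^{b-1}\eta_\tau\,d\tau$ converges in $C(\mathcal M)$, has integrable norm, and has the same coefficients as $\zeta_\alpha$. Partial sums are conditional expectations of $\zeta_\alpha$, which gives the last claim. □

Call a set *$r$-separated* if its points are at mutual distances greater than $r$.

**Lemma 2.** *Let $\alpha\ge\nu>0$. There is $C$ such that, for $0<r\le1$ and every signed measure $v$ on an $r$-separated set,*

$$
\|v\|_\nu^2\le Cr^{-2(\alpha-\nu)}\|v\|_\alpha^2.
$$

*Proof.* Write $v=\sum_ia_i\delta_{x_i}$ and $t=\theta r^2$, with $0<\theta\le1/2$. By comparing volumes, at most $Cl^d$ of the points lie within distance $(l+1)r$ of a given one, for $l\ge1$. For $\tau\le2t$, (6) gives

$$
\sum_{j\ne i}G_\tau(x_i,x_j)\le C\tau^{-d/2}\sum_{l\ge1}l^de^{-l^2/(2C\theta)}.
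$$

Fix $\theta$, depending only on $\mathcal M$, so small that this is at most $G_\tau(x_i,x_i)/2$. By diagonal dominance, $G_\tau[v]$ then lies between two constant multiples of $\tau^{-d/2}\sum_ia_i^2$ for $\tau\le2t$. The integral of $\tau^{\nu+d/2-1}G_\tau[v]$ over $(0,t)$ is thus at most $C$ times its integral over $(t,2t)$. By (7),

$$
\|v\|_\nu^2\le C\int_t^\infty\tau^{\nu+d/2-1}G_\tau[v]\,d\tau\le Ct^{-(\alpha-\nu)}\|v\|_\alpha^2.\qquad\square
$$

### A.2 | Proof of Theorem 1

*Step 1: uniqueness.* This step is a familiar argument for Gaussian maxima; compare [19]. Put $\sigma_k=\sigma\lambda_k^{-(\beta+d/2)/2}$. Given $(g_j)_{j\ne k}$, let $V_k(x)$ be the value of $\sigma_k^{-1}\max H$ when $g_k$ is replaced by $x$. The function $V_k$ is convex, and its right derivative $V_k'$ is bounded in absolute value by $\|e_k\|_\infty$.

A monotone function is differentiable almost everywhere, and $g_k$ has a density and is independent of $V_k$. So, almost surely, $V_k''(g_k)$ exists for every $k$. For any maximizer $w$, the number $w_k$ is a subgradient of $V_k$ at $g_k$, and therefore $w_k=V_k'(g_k)$. These numbers determine $w$, so the maximizer is unique.

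*Step 2: free directions create curvature.* Let $\mathcal D$ be the linear space of signed measures $v$ such that $w^*\pm tv\in\mathcal W_m$ for some $t>0$. Take $v\in\mathcal D$ with $\|v\|_\nu=1$. For small $|t|$, the convexity hypothesis gives

$$
H(w^*+tv)+H(w^*-tv)-2H(w^*)\ge-\kappa t^2.
$$

Using $w^*\pm tv$ as candidates in $V_k(g_k\pm h)$, we get

$$
\sigma_k\{V_k(g_k+h)+V_k(g_k-h)-2V_k(g_k)\}\ge-\kappa t^2+2\sigma_khtv_k.
$$

Choose $t=\sigma_khv_k/\kappa$, divide by $h^2$, and let $h\to0$. By homogeneity,

$$
v_k^2\le\kappa\sigma_k^{-1}V_k''(g_k)\,\|v\|_\nu^2,\qquad v\in\mathcal D. \tag{9}
$$

This extends to the space $\bar{\mathcal D}$ of signed measures that are $\|\cdot\|_\nu$-limits of elements of $\mathcal D$. Let $v^1,\dots,v^l\in\bar{\mathcal D}$ be orthonormal for $\|\cdot\|_\nu$. Applying (9) to $\sum_jv_k^jv^j$ gives $\sum_j(v_k^j)^2\le\kappa\sigma_k^{-1}V_k''(g_k)$. Hence

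$$
\sum_{j=1}^l\|v^j\|_\alpha^2\le W_\alpha:=\kappa\sum_k\lambda_k^{-\alpha-d/2}\sigma_k^{-1}V_k''(g_k). \tag{10}
$$

*Step 3: the expected curvature is finite.* Let $\phi$ be the standard normal density. The singular part of the measure $dV_k'$ is nonnegative, so

$$
\int V_k''\phi\,dx\le\int\phi\,dV_k'=\int xV_k'(x)\phi(x)\,dx.
$$

Thus $E\{V_k''(g_k)\}\le E(g_kw_k^*)$. Note that

$$
\lambda_k^{-\alpha-d/2}\sigma_k^{-1}=\sigma^{-1}\lambda_k^{-(2\alpha-\beta+d/2)/2}.
$$

The first $l$ terms of $W_\alpha$ therefore have expected sum at most

$$
\kappa\sigma^{-1}E\Big\langle\sum_{k\le l}\lambda_k^{-(2\alpha-\beta+d/2)/2}g_ke_k,\ w^*\Big\rangle.
$$

Since $w^*$ is a probability measure, Lemma 1 and monotone convergence give

$$
E(W_\alpha)\le\kappa\sigma^{-1}E\|\zeta_{2\alpha-\beta}\|_\infty<\infty,\qquad\alpha>\beta/2. \tag{11}
$$

*Step 4: counting points.* If $m=0$, put $S^\circ=S$. If $m>0$, let $\rho$ be the density of $w^*$, and let $S^\circ$ be the support of volume restricted to $\{0<\rho<1/m\}$.

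We claim that $\delta_x-\delta_y\in\bar{\mathcal D}$ for $x,y\in S^\circ$. For $m=0$, condition $w^*$ on a small ball around each of the two points. For $m>0$, take instead the uniform distribution on the part of each ball where $\epsilon<\rho<1/m-\epsilon$; this part has positive volume for small $\epsilon$. In both cases, the difference of the two distributions belongs to $\mathcal D$, and it tends to $\delta_x-\delta_y$ as the balls shrink.

Given $l$ distinct points of $S^\circ$, the measures on them with total mass zero thus form an $(l-1)$-dimensional subspace of $\bar{\mathcal D}$. Apply (10) to an orthonormal basis of this subspace. With $\alpha=\nu$, we obtain $l-1\le W_\nu$. Together with (11), this proves statement 1 and (4).

If the points are $r$-separated, with $r\le1$, and $\alpha>\max(\nu,\beta/2)$, Lemma 2 gives

$$
l-1\le Cr^{-2(\alpha-\nu)}W_\alpha,
$$

where $W_\alpha<\infty$ almost surely. Let $\alpha$ decrease to $\max(\nu,\beta/2)$ along a sequence. The upper box dimension of $S^\circ$ is then at most $\max(\beta-2\nu,0)$, which proves statement 2.

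If $m>0$ and $\beta<2\nu+d$, this bound forces $|S^\circ|=0$. So $\rho\in\{0,1/m\}$ almost everywhere, which is statement 3.

*Step 5: quadratic growth.* Let $M_k=\sup_{h\ne0}|V_k'(g_k+h)-V_k'(g_k)|/|h|$. The measure $dV_k'$ has mass at most $2\|e_k\|_\infty$, so the Hardy-Littlewood maximal inequality gives $P(M_k>y)\le C\|e_k\|_\infty/y$. Take $y=k^2\|e_k\|_\infty$. By the Borel-Cantelli lemma and (8), almost surely all $M_k$ are finite and $M_k/\sigma_k=O(\lambda_k^{(\beta+3d)/2})$.

For all $w\in\mathcal W_m$ and $h\in\mathbb R$,

$$
\sigma_k^{-1}H(w)+hw_k\le V_k(g_k+h)\le\sigma_k^{-1}H(w^*)+hw_k^*+M_kh^2/2.
$$

Optimizing over $h$ yields $(w_k-w_k^*)^2\le2M_k\sigma_k^{-1}\{H(w^*)-H(w)\}$. Multiply by $\lambda_k^{-\nu-d/2}$ and sum over $k$. By (8), the series on the right converges when $2\nu>\beta+3d$. This proves statement 4. □

### A.3 | Proof of Theorem 2

The effect does not enter $\Lambda$ linearly, so we pass to quantiles. Let $F$ be the distribution function with density $f$, and put

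$$
\Psi(w,t)=E\{F(t-\langle\xi,w\rangle)\},\qquad\text{so that}\quad\Lambda(w)=\Psi(w,\langle\mu,w\rangle).
$$

By bounded convergence, $\Psi$ and $\partial_t\Psi=E\{f(t-\langle\xi,w\rangle)\}$ are jointly continuous. In particular, $\Lambda$ is continuous. Since $\partial_t\Psi>0$, compactness gives

$$
\inf\{\partial_t\Psi(w,t):w\in\mathcal W_m,\ |t|\le b\}>0\qquad\text{for every }b<\infty. \tag{12}
$$

By A2, $\sup_wE\langle\xi,w\rangle^2<\infty$, so $\Psi(w,t)$ tends to 0 and 1 as $t\to-\infty$ and $t\to\infty$, uniformly in $w$. For $0<p<1$, define $q_p(w)$ by $\Psi(w,q_p(w))=p$. Then $q_p(w)$ is jointly continuous. By (12), it is locally Lipschitz in $p$, uniformly in $w$.

*A fixed level.* Fix $p$, and differentiate $q=q_p$ along a segment of $\mathcal W_m$ with direction $v$. Write $X=\langle\xi,v\rangle$, and evaluate $f$ and $f'$ at $q_p(w)-\langle\xi,w\rangle$. Implicit differentiation, justified by A1 and $E(X^2)<\infty$, gives

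$$
q'=\frac{E(fX)}{E(f)},\qquad q''=-\frac{E\{f'\,(q'-X)^2\}}{E(f)}.
$$

By (12) and A2, $|q''|\le\kappa_p\|v\|_\nu^2$ for a constant $\kappa_p$. Theorem 1 therefore applies to $J(w)=\langle\mu_0,w\rangle-q_p(w)$.

Put $z=\mu-\sigma g_1e_1$, which is independent of $g_1$, and $H_{p,z}(w)=\langle z,w\rangle-q_p(w)$. Since $e_1$ is constant, $H_{p,z}$ differs from $J+\sigma\langle\zeta_\beta,\cdot\rangle$ by a constant. Call $(p,z)$ *good* if $H_{p,z}$ has a unique maximizer and satisfies statements 1 to 4 of Theorem 1. For each $p$, almost every $z$ gives a good pair.

The good pairs form a Borel subset of $(0,1)\times C(\mathcal M)$. Indeed, the set of maximizers is upper semicontinuous in $(p,z)$, so uniqueness holds on a $G_\delta$ set, on which the maximizer is continuous. The largest size of an $r$-separated subset of the support is lower semicontinuous in the measure, which handles statements 1 and 2. Statement 3 is equivalent to $\sum_k(w_k^*)^2=1/m$. Statement 4 defines a countable union of closed sets.

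*The optimal level.* By Fubini's theorem, for almost every $z$, the set $B_z$ of levels $p$ for which $(p,z)$ is not good has Lebesgue measure zero. The function $\psi_z(p)=\max H_{p,z}$ is locally Lipschitz, so $\psi_z(B_z)$ also has measure zero.

Let $p^*=\max\Lambda\in(0,1)$. The differences $\Lambda(w)-p^*$ and $\langle\mu,w\rangle-q_{p^*}(w)$ have the same sign. Hence $\Lambda$ and $H_{p^*,z}$ have the same maximizers, and

$$
\psi_z(p^*)=-\sigma g_1e_1.
$$

Given $z$, the right side has a density. So $p^*\notin B_z$ almost surely. This proves uniqueness and transfers statements 1 to 3 of Theorem 1. Statement 4 transfers because, by (12),

$$
p^*-\Lambda(w)\ge c\{q_{p^*}(w)-\langle\mu,w\rangle\}=c\{H_{p^*,z}(w^*)-H_{p^*,z}(w)\}.
$$

*Consequences.* Claims 1 and 4 of Theorem 2 follow from the density statements in Section 3.1. The support of $w_\gamma$ is the image of $\gamma$, whose dimension is at least one unless $\gamma$ is constant. This gives claim 2. If $\beta<2\nu+d$, then $|S|=0$, whereas a limit of regions with volumes bounded away from zero has a bounded density. This gives claim 3. □

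### A.4 | Proof of Theorem 3

*Part 1.* As in [7, 11], we bound the mass of small balls. Let $s=\nu+d/2$ and $a=\min(1,s)$. Since $\max_T\mu>0$, the number $\theta=\langle\mu,w^*\rangle/\|w^*\|_\nu^2$ is positive.

The ratio in (3) is unchanged by rescaling $w$. Differentiating it along $w^*+t\delta_x$ at $t=0$ gives $\mu(x)\le\theta K_\nu w^*(x)$ for $x\in T$. Both sides are continuous and have the same integral against $w^*$. Therefore

$$
\theta K_\nu w^*\ge\mu\ \text{ on }T,\qquad\theta K_\nu w^*=\mu\ \text{ on }S. \tag{13}
$$

Take a closed ball $B\subset O$ centered at a point of $S$. Choose a smooth $\chi\ge0$ that vanishes on $B$ and is so large outside $\Omega$ that $\theta K_\nu w^*-\mu+\chi\ge0$ on $\mathcal M$. The latter function vanishes on $S\cap B$.

For $t,b>0$, the operator $(I+tL)^{-b}$ is a gamma mixture of the operators $e^{-\tau L}$. It is thus a contraction of $C(\mathcal M)$ that preserves positivity. For $0<b\le1$, we have $(1-x)^b=1-\sum_{j\ge1}c_jx^j$ with $c_j\ge0$ and $\sum_jc_j=1$. Hence

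$$
D_t^b:=\{tL(I+tL)^{-1}\}^b=I-\sum_{j\ge1}c_j(I+tL)^{-j}
$$

has norm at most 2 on $C(\mathcal M)$. Moreover, $D_t^b\varphi(x)\le0$ whenever $\varphi\ge0$ and $\varphi(x)=0$. It follows that

$$
\theta D_t^aK_\nu w^*(x)\le\|D_t^a(\mu-\chi)\|_\infty,\qquad x\in S\cap B. \tag{14}
$$

Fix $0<\alpha<\min(\beta,2a)$. Since $L^{\alpha/2}\zeta_\beta=\zeta_{\beta-\alpha}$, Lemma 1 shows that $L^{\alpha/2}(\mu-\chi)$ is almost surely continuous. Also,

$$
D_t^aL^{-\alpha/2}=t^{\alpha/2}D_t^{a-\alpha/2}(I+tL)^{-\alpha/2}.
$$

So the right side of (14) is at most $Ct^{\alpha/2}$, with $C$ depending on $\mu$ and $\chi$.

On the left side, $D_t^aL^{-s}=(t^{-1}+L)^{-a}L^{a-s}$ has kernel $\int_0^\infty\omega_t(\tau)G_\tau\,d\tau$. Here $\omega_t$ is the convolution of $\tau^{a-1}e^{-\tau/t}/\Gamma(a)$ with $\tau^{s-a-1}/\Gamma(s-a)$, the second factor being omitted if $s=a$. Thus

$$
e^{-\tau/t}\tau^{s-1}\le\Gamma(s)\,\omega_t(\tau)\le\tau^{s-1},
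$$

and the kernel is continuous and positive. For $t\le1/2$, integrating over $[t,2t]$ and using (6) shows that it is at least $ct^\nu$ when $\operatorname{dist}(x,y)\le t^{1/2}$. With $t=r^2$, (14) becomes

$$
w^*\{y:\operatorname{dist}(x,y)\le r\}\le Cr^{\alpha-2\nu},\qquad x\in S\cap B.
$$

As $w^*(S\cap B)>0$, the mass distribution principle shows that $S\cap B$ has Hausdorff dimension at least $\alpha-2\nu$. Let $\alpha$ increase to $\min(\beta,2,2\nu+d)$ along a sequence. The matching upper bound comes from Theorem 2.

*Part 2.* Since $\beta>2s$, the function $\rho=L^s\mu=L^s\mu_0+\sigma\zeta_{\beta-2s}$ is almost surely continuous and nonconstant. Its Gaussian law has full support in $C(\mathcal M)$, because its Cameron-Martin space contains every $e_k$.

With positive probability, $\rho$ is therefore so close to 1 that it is strictly positive and $\rho/\int\rho$ is the density of a member of $\mathcal W_m$. As $\mu=K_\nu\rho$, the Cauchy-Schwarz inequality in (3) shows that this member is the unique maximizer. □

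### A.5 | Proof of Theorem 4

Fix an effect for which Theorem 2 holds, and write $Y(w)=\langle Z_D-Z_{\bar D},w\rangle$.

*Part 1.* The function $Y$ is continuous, and $P\{Y(w)=0\}=0$ for each $w$. Given $\epsilon>0$, every $w$ thus has a neighborhood $U$ for which the expectations of $I\{\inf_UY>0\}$ and $I\{\sup_UY>0\}$ differ by less than $\epsilon$. Cover $\mathcal W_m$ by finitely many such neighborhoods.

The two-sample averages of these indicators converge almost surely, by Hoeffding's inequality and the Borel-Cantelli lemma. Hence $\sup_w|\hat\Lambda(w)-\Lambda(w)|\to0$ almost surely. Compactness and uniqueness then give $\hat w\to w^*$.

If $m>0$, all densities are bounded by $1/m$, so the convergence extends to integrable test functions. Testing against the indicator of $A^*$ gives $|\hat A\cap A^*|/|\hat A|\to1$. Since $|\hat A\cap A^*|\le m\le|\hat A|$, both volumes tend to $m$, and $|\hat A\,\triangle\,A^*|\to0$.

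*Part 2.* We use the Hoeffding decomposition as in [20]. Put $\delta(w)=\Lambda(w^*)-\Lambda(w)$. Theorem 2 gives $\|w-w^*\|_\nu^2\le C\delta(w)$. By A1 and A2, $|\Psi(w,t)-\Psi(w^*,t)|\le C\|w-w^*\|_\nu$, and so (12) yields

$$
c|\langle\mu,w-w^*\rangle|\le\delta(w)+C\|w-w^*\|_\nu.
$$

The intercepts cancel in $Y(w)-Y(w^*)=\langle\mu-\xi,w-w^*\rangle$. Consequently,

$$
E\{Y(w)-Y(w^*)\}^2\le C\delta(w). \tag{15}
$$

For $b\ge1$ and any probability measure $w$, (6) gives

$$
\sum_{\lambda_k>b}\lambda_k^{-\nu-d/2}w_k^2\le C\int_0^{1/b}\tau^{\nu+d/2-1}G_\tau[w]\,d\tau\le Cb^{-\nu}.
$$

Take $b$ to be a large multiple of $n^{2/\nu}$. By (8), there are $O(n^{d/\nu})$ coordinates with $\lambda_k\le b$. We can therefore partition $\mathcal W_m$ into at most $\exp(Cn^{d/\nu}\log n)$ cells, with representatives $w^j$, such that $\|w-w^j\|_\nu\le1/n$ and $|\langle\mu,w-w^j\rangle|\le1/n$ on cell $j$.

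On that cell, $|Y(w)-Y(w^j)|\le R/n$, where $R=1+\|L^{(\nu+d/2)/2}\xi\|_{L^2}$ is square integrable and independent of the intercepts. In particular, $|\delta(w)-\delta(w^j)|\le C/n$.

Regard each participant as a pair consisting of a field and an intercept, and consider the kernel

$$
h_j=I\{Y(w^j)+R/n>0\}-I\{Y(w^*)>0\}.
$$

Its mean is at most $-\delta(w^j)+C/n$. Integrating out either intercept leaves a quantity bounded in absolute value by $C\{|Y(w^j)-Y(w^*)|+R/n\}$. By (15), both first-order Hoeffding projections of $h_j$ have variance at most $C\{\delta(w^j)+n^{-2}\}$.

Let $U_j$ be the two-sample average of $h_j$. Bernstein's inequality controls its two linear terms. Its degenerate term has a bounded kernel, so symmetrizing in each sample and applying Khintchine's inequality twice bounds its $L^p$ norm by $Cp/n$ for $p\ge2$. Hence, for $x\ge2$, with probability at least $1-3e^{-x}$,

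$$
U_j\le-\delta(w^j)+C\{\delta(w^j)x/n\}^{1/2}+Cx/n. \tag{16}
$$

Take $x$ to be a large multiple of $n^{d/\nu}\log n$. By a union bound and the Borel-Cantelli lemma, almost surely (16) holds for all cells and all large $n$. If $\hat w$ lies in cell $j$, then

$$
0\le\hat\Lambda(\hat w)-\hat\Lambda(w^*)\le U_j.
$$

By (16), this forces $\delta(w^j)\le Cx/n$, and hence $\delta(\hat w)\le Cx/n$. The bound on $\|\hat w-w^*\|_\nu^2$ follows from quadratic growth. □
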